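# Conditional Independence Testing for Non-Stationary Time Series Is as Hard as Online Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much conditional covariance can be detected from one realization of a bounded time series, with no assumptions on stationarity, mixing, or feedback. Each of the two regression functions is the sum of a linear term and a member of an arbitrary star-shaped class. For every pair of classes and in every dimension, a generalized covariance measure built from suitable one-step-ahead forecasts is optimal among all tests, up to universal constants. For scalar responses, the detection boundary is of order $\bar V_n+\sqrt{n\log(1/\alpha)}$, where $\bar V_n$ measures how strongly two forecast errors can be aligned. When the classes coincide, $\bar V_n$ equals the minimax forecasting risk, so the familiar $n^{-1/4}$ regression rate is necessary for root-$n$ testing. When one class is unrestricted, the boundary is governed by the minimax regret of adversarial online regression. Hence, for nested classes, consistent testing is possible if and only if the smaller class is online learnable. A two-parameter threshold model already suffers from an impossibility result like that of Shah and Peters [SP20]. We also turn any online regression algorithm into a finite-sample test that strongly controls the familywise error rate over all time windows and exponentially many pairs of series.

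# 1 Introduction

Shah and Peters [SP20] proved that conditional independence cannot be tested without restricting the null hypothesis. Their generalized covariance measure (GCM) sums products of regression residuals, and it is valid when the product of the two regression errors is $o(n^{-1/2})$. Wieck-Sosa, Haddad, and Ramdas [WHR24; WHR25] carried this approach over to one realization of a high-dimensional non-stationary process. Shi and Shah [SS26] treat Granger causality under weak dependence and stability of the regression methods. These guarantees are sufficient conditions. They leave open which models admit a useful test, and whether another method could avoid accurate regression.

For independent data, accurate regression can sometimes be avoided: higher-order corrections beat the product rate on Hölder classes [Rob+09]. Minimax results are known for smoothness classes [NBW21] and for structure-agnostic formulations, in which the lower bound is a worst case over models with given error budgets [BKW23; Gu+26; Gu26; HS26]. For time series, Bodik and Pasche [BP24] extend the hardness result to the unrestricted Granger null. Feedback from responses to later covariates is known to bias least squares [MS23] and to raise the minimax risk in linear and kernel regression [Lat23; Lin+23]. Sequential tests have been developed for iid streams [WR23] and for a known conditional law [SMR23]. To our knowledge, no earlier result gives the detection boundary for an arbitrary pair of regression classes in a time series.

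**Our contributions and paper outline.** The rest of Section 1 states the problem. In Section 2, we characterize the detection boundary for every pair of classes, identify it with quantities from online learning, and give an explicit test. In Section 3, we compute the boundary for two standard forms of non-stationarity. Section 4 discusses limitations. The proofs are in Sections A–E, and Section F contains auxiliary lemmas.

## 1.1 Setting and notation

Fix $p\in\{2,\infty\}$. We write $\|\cdot\|$ for the $\ell_p$ norm of a vector and the entrywise $\ell_p$ norm of a matrix, so that $\|xy^\top\|=\|x\|\|y\|$. These choices correspond to the two test statistics of [WHR24]. Constants $c,C>0$, and those implicit in $\asymp$, are universal unless stated otherwise. A *sign* is a random variable with values in $\{-1,1\}$.

At each time $t\in[n]$, we first observe covariates $(Z_t,W_t,W_t',U_t)$, and then responses $X_t\in\mathbb R^{d_X}$ and $Y_t\in\mathbb R^{d_Y}$ of norm at most $1$. The covariate $Z_t$ takes values in a countable set $\mathcal Z$, such as $\mathbb Q^d$. Countability only serves to avoid questions of measurability. The *linear controls* $W_t\in\mathbb R^{d_X}$ and $W'_t\in\mathbb R^{d_Y}$ have norm at most $1/2$. The real variable $U_t$ stands for any further covariates, which may affect the noise but not the means. Let $\mathcal H_t$ be generated by the covariates up to time $t$ and the responses before time $t$.

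Let $\mathcal F$ and $\mathcal G$ be nonempty classes of functions from $[n]\times\mathcal Z$ to the balls of radius $1/2$ in $\mathbb R^{d_X}$ and $\mathbb R^{d_Y}$. They may depend on $n$. We assume throughout that they are *star-shaped*, that is, closed under multiplication by numbers in $[0,1]$.

**Assumption 1** (Regression model)**.** *There exist $f\in\mathcal F$, $g\in\mathcal G$ and $\theta,\theta'\in[-1,1]$ such that, for all $t\in[n]$,*

$$\mathbb E(X_t\mid\mathcal H_t)=f(t,Z_t)+\theta W_t,\qquad \mathbb E(Y_t\mid\mathcal H_t)=g(t,Z_t)+\theta'W_t'.$$

Let $\mathcal P_n$ be the collection of all laws that satisfy Assumption 1. The covariates may trend, jump, or react to past responses in any way. We abbreviate $f_t=f(t,Z_t)$ and $g_t=g(t,Z_t)$.

## 1.2 The testing problem

The null hypothesis is

$$H_0:\quad X_t\perp\!\!\!\perp Y_t\mid\mathcal H_t\quad\text{for all }t\in[n].$$

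When $X_t$ is a lag of a candidate cause, this is a hypothesis of Granger non-causality. We measure dependence by the cumulative conditional covariance, which is the analogue here of the quantity tracked in [WHR24]:

$$\rho_t=\operatorname{Cov}(X_t,Y_t\mid\mathcal H_t),\qquad S_k=\sum_{t\le k}\rho_t,\qquad S^*=\max_{k\le n}\|S_k\|.$$

**Definition 1** (Detection boundary)**.** *A possibly randomized test has separation $s$ at level $\alpha$ if it rejects with probability at most $\alpha$ under every null law in $\mathcal P_n$, and*

$$\sup_{P\in\mathcal P_n}\mathbb P_P(\text{no rejection},\ S^*\ge s)\le\alpha .$$

*The detection boundary $s_n(\alpha)$ is the infimum of such $s$ over all tests.*

We say that *consistent testing* is possible if $s_n(\alpha)=o(n)$, and that *root-$n$ testing* is possible if $s_n(\alpha)=O(\sqrt n)$. Put $L=\log(1/\alpha)$ if $p=2$, and $L=\log(d_Xd_Y/\alpha)$ if $p=\infty$. We assume $\alpha\le1/4$ and $L\le n$.

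# 2 The Testing Framework

Subsection 2.1 defines the quantity that governs the problem. Subsection 2.2 states the characterization, and Subsection 2.3 gives the explicit test.

## 2.1 Basic setup

Given forecasts $\hat X_t,\hat Y_t$ made before the responses are observed, the GCM process is

$$T_k=\sum_{t\le k}(X_t-\hat X_t)(Y_t-\hat Y_t)^\top. \tag{1}$$

Its bias is the sum of the products of the errors in the two forecast means. We ask how large this sum can be for a Bayesian forecaster who knows how the regression functions were drawn.

**Definition 2** (Confounding capacity)**.** *An experiment consists of a countable probability space, a filtration $\mathcal K_1\subseteq\dots\subseteq\mathcal K_{n+1}$, a random pair $(f,g)\in\mathcal F\times\mathcal G$ with finitely many values, $\mathcal K_t$-measurable covariates $Z_t$, and $\mathcal K_{t+1}$-measurable observations $O_t,O_t'$ of norm at most $1$, such that*

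$$\mathbb E(O_t\mid\mathcal K_t,f,g)=f_t,\qquad \mathbb E(O'_t\mid\mathcal K_t,f,g)=g_t .$$

*With $\bar f_t=\mathbb E(f_t\mid\mathcal K_t)$ and $\bar g_t=\mathbb E(g_t\mid\mathcal K_t)$, its bias is*

$$B=\max_{k\le n}\Big\|\sum_{t\le k}(f_t-\bar f_t)(g_t-\bar g_t)^\top\Big\|.$$

*The quantile and mean forms of the confounding capacity are*

$$V_n(\beta)=\min\{x\ge0:\mathbb P(B>x)\le\beta\text{ in every experiment}\},\qquad \bar V_n(\mathcal F,\mathcal G)=\sup_{\text{experiments}}\mathbb EB .$$

For scalar classes, we compare the capacity with two standard quantities. The *minimax forecasting risk* is

$$R_n(\mathcal G)=\inf_{\hat g}\ \sup\ \mathbb E\sum_{t\le n}(g_t-\hat g_t)^2 .$$

Here $\hat g_t$ is a possibly randomized function of $(Z_1,Y_1,\dots,Z_t)$. The supremum is over $g\in\mathcal G$ and all processes in which $Y_t\in[-1,1]$ has mean $g_t$ given these variables. The *minimax regret* is

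$$\operatorname{Reg}_n(\mathcal G)=\inf_{\hat y}\ \sup_{(z_t,y_t)_{t\le n}}\Big\{\sum_{t\le n}(y_t-\hat y_t)^2-\inf_{g\in\mathcal G}\sum_{t\le n}(y_t-g(t,z_t))^2\Big\}.$$

Here $\hat y_t\in[-1,1]$ is a function of $(z_1,y_1,\dots,z_t)$, and the outcomes $y_t\in[-1,1]$ are arbitrary. The class is *online learnable* if $\operatorname{Reg}_n(\mathcal G)=o(n)$.

## 2.2 The detection boundary

Our first result shows that the bias of the best GCM is an obstacle for every test.

**Theorem 2.1.** *For all $\mathcal F,\mathcal G,d_X,d_Y$,*

$$\max\Big\{\tfrac14V_n(2\alpha),\ \tfrac12\sqrt{nL}\Big\}\ \le\ s_n(\alpha)\ \le\ 50\,V_n(\alpha/4)+C\sqrt{nL}.$$

*The upper bound is attained by a GCM. More precisely, there are randomized one-step-ahead forecasts for which*

$$\sup_{P\in\mathcal P_n}\mathbb P_P\Big(\max_{k\le n}\|T_k-S_k\|>25\,V_n(\alpha/4)+C\sqrt{nL}\Big)\le\alpha. \tag{2}$$

Thus, if any test has separation $s$ at a level $\alpha\le 1/32$, then a GCM has separation $Cs$ at level $8\alpha$. Inequality (2) also gives a confidence band for the whole curve $k\mapsto S_k$. The classes may encode any structure shared by the coordinates, such as smoothness across a sensor network.

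For scalar responses, the gap between the two quantile levels can be closed, and the capacity can be identified. Let $\mathcal F_{\rm all}$ be the class of all functions from $[n]\times\mathcal Z$ to $[-1/2,1/2]$.

**Theorem 2.2.** *Let $d_X=d_Y=1$. For all $\mathcal F$ and $\mathcal G$,*

$$s_n(\alpha)\asymp\bar V_n(\mathcal F,\mathcal G)+\sqrt{n\log(1/\alpha)} .$$

*Moreover:*

1. *$\bar V_n(\mathcal F,\mathcal G)\le\sqrt{R_n(\mathcal F)R_n(\mathcal G)}$, and $\bar V_n(\mathcal G,\mathcal G)=R_n(\mathcal G)$.*
2. *$\bar V_n(\mathcal F,\mathcal G)\le3\operatorname{Reg}_n(\mathcal G)+C\sqrt n$, and $\bar V_n(\mathcal F_{\rm all},\mathcal G)\ge\operatorname{Reg}_n(\mathcal G)/12$.*

**Corollary 2.3.** *Let $d_X=d_Y=1$, and fix $\alpha$.*

1. *If $\mathcal F=\mathcal G$, then root-$n$ testing is possible if and only if the root mean squared forecast error $\sqrt{R_n(\mathcal G)/n}$ is $O(n^{-1/4})$.*
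2. *If $\mathcal F=\mathcal F_{\rm all}$, then root-$n$ testing is possible if and only if $\operatorname{Reg}_n(\mathcal G)=O(\sqrt n)$.*
3. *If $\mathcal F\supseteq\mathcal G$, then consistent testing is possible if and only if $\mathcal G$ is online learnable.*

*Proof.* The first two parts are immediate. Since $R_n(\mathcal F_{\rm all})\le n/4$, Theorem 2.2 gives $\operatorname{Reg}_n(\mathcal G)/12\le\sqrt{nR_n(\mathcal G)}/2$. Hence, for $\mathcal F\supseteq\mathcal G$,

$$\frac{\operatorname{Reg}_n(\mathcal G)^2}{36n}\le R_n(\mathcal G)\le\bar V_n(\mathcal F,\mathcal G)\le3\operatorname{Reg}_n(\mathcal G)+C\sqrt n.\qquad\square$$

The lower bounds above use the linear controls, which are set equal to forecasts. For time-invariant classes, the qualitative conclusion needs no controls and takes the form of a no-free-lunch theorem.

Consider a complete binary tree whose nodes are labelled by pairs $(z,s)\in\mathcal Z\times\mathbb R$. The class $\mathcal G$ *$\gamma$-shatters* the tree if every path has a *witness* $g\in\mathcal G$ with $g(z)\ge s+\gamma$ where the path turns right, and $g(z)\le s-\gamma$ where it turns left.

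**Theorem 2.4.** *Let $d_X=d_Y=1$ and $\mathcal F\supseteq\mathcal G$, where $\mathcal G$ is a fixed class of functions of $z$ alone.*

1. *If for every $\gamma>0$ the $\gamma$-shattered trees have bounded depth, then consistent testing is possible.*
2. *Otherwise, there is $\rho>0$ with the following property. For every $n$ and $\eta>0$, some law in $\mathcal P_n$ with $W_t=W'_t=U_t=0$ has $\rho_t\ge\rho$ for all $t$, yet every test of level $\alpha$ has power at most $\alpha+\eta$ against it. This holds even if the level is only required under null laws with deterministic covariates and independent responses.*

For example, let $\mathcal Z=\mathbb Q$ and consider the threshold functions $z\mapsto\lambda\mathbb 1\{z\ge\tau\}$ with $\lambda\in[0,1/2]$. By bisection, they shatter trees of every depth. This two-parameter model is therefore untestable once the covariates may be arbitrarily non-stationary.

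## 2.3 The test

The forecasts in Theorem 2.1 come from a minimax theorem. We now give an explicit test for scalar responses that needs no model for $X$.

Take an online regression algorithm for outcomes in $[-2,2]$, and a class of functions of time and the covariates that contains the regression function $\mathbb E(Y_t\mid\mathcal H_t)$. Suppose that the algorithm's regret against this class is at most $\kappa$ on every sequence of length at most $n$. Run two copies of it. At time $t$:

1. Give both copies the covariates, and obtain their predictions $\hat y_t^+$ and $\hat y_t^-$.
2. Set $\hat X_t=\operatorname{sign}(\hat y_t^+-\hat y_t^-)$ and $\hat Y_t=(\hat y_t^++\hat y_t^-)/2$.
3. Observe $(X_t,Y_t)$, and give copy $\pm$ the outcome $Y_t\pm(X_t-\hat X_t)/2$.

**Theorem 2.5.** *For every $x>0$, with probability at least $1-4e^{-x}$, the process (1) satisfies*

$$\max_{k\le n}|T_k-S_k|\le\kappa+2x+6\sqrt{nx}.$$

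The forecast $\hat X_t$ makes no attempt to be accurate. Its only role is to cancel bias, in the spirit of defensive forecasting [VTS05] and of the balancing weights of [Gu+26] for iid data. Under Assumption 1 one can take $\kappa\le C(\operatorname{Reg}_n(\mathcal G)+\log(en))$, by rescaling the outcomes and using exponential weights [CL06] over a $1/n$-grid for $\theta'$. The test is then optimal up to constants for $\mathcal F=\mathcal F_{\rm all}$.

The result also determines when, and for which pairs, dependence is present. For each of $M$ pairs of series and each time window $I$, run the procedure on $I$, with regret bound $\kappa_I$. Reject conditional independence on $I$ if the sum of residual products exceeds

$$w_I=\kappa_I+2x+6\sqrt{|I|x},\qquad x=\log(4Mn^2/\alpha),$$

in absolute value. By a union bound, with probability at least $1-\alpha$, no true hypothesis is rejected and every pair and window with $|\sum_{t\in I}\rho_t|>2w_I$ is detected. The number of pairs enters only through $\log M$, whereas [WHR24] requires $M=O(n^{1/4-\delta})$.

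# 3 Examples

In this section $d_X=d_Y=1$. Let $H(u)$ be the logarithm of the $u$-covering number of $\mathcal G$, with centers in $\mathcal G$, for the norm $(n^{-1}\sum_t\sup_zh(t,z)^2)^{1/2}$.

**Proposition 3.1.** *For $0<\gamma\le\delta$, we have $R_n(\mathcal G)\le n\delta^2+2H(\delta)$ and*

$$\bar V_n(\mathcal F,\mathcal G)\le C\Big\{\sqrt n+n\delta^2+H(\delta)+\sqrt n\int_{\gamma/4}^{\delta}\sqrt{H(u)}\,du+\gamma\sqrt{nR_n(\mathcal F)}\Big\}.$$

**Proposition 3.2.**

1. *(Total variation.) Let $\mathcal G$ consist of the functions of time alone with total variation at most $\Gamma\in[1,n]$, and let $\mathcal F\supseteq\mathcal G$. Then*
$$s_n(\alpha)\asymp n^{1/3}\Gamma^{2/3}+\sqrt{nL}.$$
2. *(Smooth time-varying regressions.) Let $\mathcal Z=[0,1]^d\cap\mathbb Q^d$ with $d\ge1$. Let $\mathcal F$ and $\mathcal G$ be Hölder balls of functions of $(t/n,z)$, with orders $(s_0,\dots,s_d)$ and $(s_0',\dots,s_d')$ in the respective coordinates. Put $1/a=\sum_j1/s_j$ and $1/b=\sum_j1/s'_j$, and suppose that $a\le b$ and $b\ne1/2$. Then, with constants depending on the two balls,*
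$$s_n(\alpha)\asymp n^{1-\frac{a+b}{1+2a}}+\sqrt{nL}.$$

In the first example, root-$n$ testing tolerates a drift of exactly $\Gamma=O(n^{1/4})$, and consistent testing tolerates exactly $\Gamma=o(n)$. In the second, the product of the two optimal regression errors gives the order $n^{1-a/(1+2a)-b/(1+2b)}$. This is polynomially larger than the boundary when $a<b<1/2$. The capacity is therefore not simply the product rate.

# 4 Discussion and Future Work

Our model and that of [WHR24] are not nested. We drop weak dependence and all limits on non-stationarity. In exchange, we assume bounded responses and require the regression model to describe the mean given the whole past. The lower bound in Theorem 2.1 uses linear controls with unrestricted feedback, and we do not claim it for subfamilies with a prescribed mixing rate. Like the GCM, we measure dependence by cumulative covariance, so the results do not cover dependence that cancels in this sum.

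Two questions remain open. The first is to find an efficient algorithm that attains the capacity for every pair of classes, given regression algorithms for both. The second is to determine the boundary for alternatives measured by conditional mutual information.

# A Proof of Theorem 2.1

**Step 1 (Masking):** We turn any experiment into a null law that is exactly a mixture of laws with signal $B/4$.

Let $\nu_t$ and $\nu'_t$ be the conditional laws of $O_t$ and $O'_t$ given $\mathcal K_t$. Using fresh randomness, draw $\tilde O_t\sim\nu_t$ and $\tilde O'_t\sim\nu_t'$, toss a fair coin, and set

$$(X_t,Y_t)=(O_t,\tilde O_t')\quad\text{or}\quad(X_t,Y_t)=(\tilde O_t,O_t')$$

according to the coin. Take $W_t=\bar f_t$ and $W_t'=\bar g_t$, and let $U_t$ label the current atom of $\mathcal K_t$. Then $\mathcal H_t$ is generated by $\mathcal K_t$ and the earlier responses. Those responses are functions of $\mathcal K_t$-measurable variables and independent randomness. Conditioning on them therefore does not change the law of $(O_t,O_t',f,g)$ given $\mathcal K_t$.

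Let $P_0$ be the law of the resulting data. For either outcome of the coin, $(X_t,Y_t)$ has law $\nu_t\otimes\nu'_t$ given $\mathcal H_t$, with means $W_t$ and $W'_t$. Thus $P_0$ is a null law in $\mathcal P_n$.

Let $P_{f,g}$ be the law of the data given $(f,g)$. Under this law, the conditional means are $(f_t+W_t)/2$ and $(g_t+W_t')/2$, so $P_{f,g}\in\mathcal P_n$. The conditional covariance is

$$\rho_t=\tfrac12\big(f_tW_t'^\top+W_tg_t^\top\big)-\tfrac14(f_t+W_t)(g_t+W'_t)^\top=-\tfrac14(f_t-\bar f_t)(g_t-\bar g_t)^\top .$$

Hence $S^*=B/4$ under $P_{f,g}$. Suppose a test has separation $s$. Averaging over $(f,g)$ gives

$$\mathbb P(B\ge4s)\le\mathbb P(\text{rejection})+\mathbb P(\text{no rejection},\ B\ge4s)\le2\alpha .$$

The experiment was arbitrary, so $V_n(2\alpha)\le4s$.

**Step 2 (Sampling Error):** If $p=\infty$, use all $M=d_Xd_Y$ pairs of coordinates. If $p=2$, use only the first coordinates, set the others to zero, and put $M=1$. In both cases $e^L=M/\alpha$.

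Under $P_0$, let the coordinates in use be independent fair signs, with constant covariates. Put $\rho=\frac12\sqrt{L/n}$, and let $P_{ij}$ have density $\prod_t(1+\rho X_{t,i}Y_{t,j})$ with respect to $P_0$. Then $S^*=n\rho$ under $P_{ij}$. If a test had separation $n\rho$, the Cauchy–Schwarz inequality applied to the average of these densities would give

$$(1-\alpha)^2\le\alpha\Big(1+\frac{(1+\rho^2)^n-1}{M}\Big).$$

Since $\alpha\le1/4$, this implies $(1+\rho^2)^n\ge1+e^L/4\ge e^{L/2}$. But $(1+\rho^2)^n\le e^{L/4}$. Hence $s_n(\alpha)\ge\frac12\sqrt{nL}$, which completes the lower bound.

**Step 3 (Bayes Forecasts in a Discrete Model):** Put $\epsilon=\alpha/(4n)$. Fix the following finite sets:

- an $\epsilon$-net $\Theta$ of $[-1,1]$ with $|\Theta|\le10n/\alpha$;
- $\epsilon/2$-nets of the two balls in which the controls lie;
- subsets $\mathcal O,\mathcal O'$ of the two unit balls whose convex hulls contain the balls of radius $1/2$.

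A *discrete process* has parameters $(f,g,\tilde\theta,\tilde\theta')\in\mathcal F\times\mathcal G\times\Theta^2$, covariates $(Z_t,\tilde W_t,\tilde W'_t)$ with controls in the nets, and responses $(O_t,O'_t)\in\mathcal O\times\mathcal O'$. Given the past and the current covariates, $4O_t$ and $4O'_t$ are required to have means

$$m_t=f_t+\tilde\theta\tilde W_t,\qquad m_t'=g_t+\tilde\theta'\tilde W'_t .$$

A *rule* maps each history, ending with the current covariates, to forecasts $(\hat X_t,\hat Y_t)$ in the unit balls. Its bias is

$$b=\max_{k\le n}\Big\|\sum_{t\le k}(m_t-\hat X_t)(m_t'-\hat Y_t)^\top\Big\|.$$

We claim that every finite mixture of discrete processes admits a rule with

$$\mathbb P(b>w)\le\alpha/2,\qquad w=25\,V_n(\alpha/4)+C\sqrt{nL}. \tag{3}$$

Let $\mathcal K_t$ be generated by the history at time $t$. Take $\hat X_t=\mathbb E(m_t\mid\mathcal K_t)$ and $\hat Y_t=\mathbb E(m_t'\mid\mathcal K_t)$. With $J=(\tilde\theta,\tilde\theta')$, write $m_t-\hat X_t=u_t+d_t$, where

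$$u_t=f_t-\mathbb E(f_t\mid\mathcal K_t,J),\qquad d_t=\mathbb E(4O_t\mid\mathcal K_t,J)-\mathbb E(4O_t\mid\mathcal K_t).$$

Define $u'_t,d_t'$ in the same way. Expanding the product in $b$ gives three kinds of terms.

First, consider the filtration $\mathcal K_t\vee\sigma(J)$, the functions $(f/5,g/5)$, and the observations $(4O_t-\tilde\theta\tilde W_t)/5$ and $(4O_t'-\tilde\theta'\tilde W_t')/5$. These form an experiment. Hence $\max_k\|\sum_{t\le k}u_tu_t'^\top\|\le25V_n(\alpha/4)$, except with probability $\alpha/4$.

Second, we have

$$u_t=\big[4O_t-\mathbb E(4O_t\mid\mathcal K_t,J)\big]-\big[4O_t-m_t\big].$$

The first bracket is a martingale difference for $\mathcal K_t\vee\sigma(J)$. The second is a martingale difference for $\mathcal K_t\vee\sigma(J,f,g)$. The factor $d'_t$ is predictable for both. So $\sum_{t\le k}u_td_t'^\top$ is a difference of two martingales with bounded increments, and the same holds for $\sum_{t\le k}d_tu_t'^\top$. By Lemma F.2, both sums have norm at most $C\sqrt{nL}$ for all $k$, except with probability $\alpha/8$.

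Third, Lemma F.1(2) gives, except with probability $\alpha/8$,

$$\sum_t\|d_t\|\|d'_t\|\le C\log(|\Theta|^2/\alpha)\le C\sqrt{nL},$$

where we used $L\le n$. This proves (3).

**Step 4 (Minimax):** There are countably many histories, so the rules form a compact metrizable space under pointwise convergence. For each discrete process, $\mathbb P(b>w)$ is lower semicontinuous in the rule, by Fatou's lemma. Its integral against a probability measure on rules is therefore affine and weakly lower semicontinuous in that measure. It is also affine in mixtures of processes. By Lemma F.3, there is one randomized rule that satisfies (3) for every discrete process.

**Step 5 (The Confidence Band):** Let $P\in\mathcal P_n$, and write $\mu_t,\mu'_t$ for the true conditional means. Round the controls to the nets. Using fresh randomness, draw $O_t\in\mathcal O$ and $O'_t\in\mathcal O'$ with means $X_t/4$ and $Y_t/4$. Apply the rule from Step 4 to these data.

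For the analysis, round $\theta,\theta'$ to $\Theta$ and define $m_t,m'_t$ as in Step 3. Then $\|m_t-\mu_t\|\le\epsilon$ and $\|m'_t-\mu_t'\|\le\epsilon$. At each time, with probability $\epsilon$, replace $O_t$ by a draw from $\mathcal O$ with mean

$$\frac{\mu_t}4+\frac{m_t-\mu_t}{4\epsilon},$$

and replace $O'_t$ in the same way. This is possible because the displayed vector has norm at most $1/2$. The modified responses have conditional means exactly $m_t/4$ and $m'_t/4$, so they form a discrete process. They differ from the unmodified responses with probability at most $n\epsilon=\alpha/4$. Also, replacing $m_t,m_t'$ by $\mu_t,\mu_t'$ changes the bias by at most $4n\epsilon\le1$. Hence, except with probability $3\alpha/4$,

$$\max_{k\le n}\Big\|\sum_{t\le k}(\mu_t-\hat X_t)(\mu'_t-\hat Y_t)^\top\Big\|\le w+1 .$$

Finally, $T_k-S_k-\sum_{t\le k}(\mu_t-\hat X_t)(\mu_t'-\hat Y_t)^\top$ is a martingale whose increments have norm at most $8$. Lemma F.2 now gives (2). Reject when $\max_k\|T_k\|$ exceeds the bound in (2). This test has level $\alpha$, and it has separation $s$ for every $s$ greater than twice that bound. $\square$

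# B Proof of Theorem 2.2

We repeatedly use that the Kullback–Leibler divergence between signs with means $u$ and $v$ satisfies

$$\operatorname{kl}(u,v)\le\frac{(u-v)^2}{1-v^2}. \tag{4}$$

**Step 1 (All Quantiles Are Comparable):** We show that, for $\beta\in(0,1)$,

$$V_n(\beta)\le x:=9V_n(1/2)+32\sqrt{n\log(1/\beta)}. \tag{5}$$

Following Marton [Mar86], we condition on a bad event. Conditioning biases the observations, so we then repair their means.

Suppose that an experiment with law $P$ has $P(B>x)>\beta$. Let $Q=P(\cdot\mid B>x)$, so that $\ell:=\operatorname{KL}(Q\|P)<\log(1/\beta)$. Put

$$e_t=\mathbb E_Q(O_t\mid\mathcal K_t,f,g)-f_t,\qquad e'_t=\mathbb E_Q(O'_t\mid\mathcal K_t,f,g)-g_t .$$

By Lemma F.1(1), $\mathbb E_Q\sum_te_t^2$ and $\mathbb E_Q\sum_te_t'^2$ are at most $2\ell$.

Extend the space by signs $\zeta_t,\zeta'_t$ that are independent given the original outcome. Under the extension $\tilde P$ of $P$, give them means $O_t/3$ and $O'_t/3$. Under the extension $\tilde Q$ of $Q$, give them means $(O_t-e_t)/3$ and $(O'_t-e_t')/3$, which lie in $[-5/6,5/6]$. By (4),

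$$\operatorname{KL}(\tilde Q\|\tilde P)\le\ell+\tfrac18\mathbb E_Q\sum_t(e_t^2+e_t'^2)\le\tfrac32\ell .$$

Let $\tilde{\mathcal K}_t$ be generated by $\mathcal K_t$ and the signs before time $t$. The means of those signs are $\mathcal K_t$-measurable under $\tilde P$, and $\mathcal K_t\vee\sigma(f,g)$-measurable under $\tilde Q$. Therefore

$$\mathbb E_{\tilde P}(\zeta_t\mid\tilde{\mathcal K}_t)=\bar f_t/3,\qquad\mathbb E_{\tilde Q}(\zeta_t\mid\tilde{\mathcal K}_t,f,g)=f_t/3,$$

and similarly for $\zeta'_t$. Thus $\tilde Q$ defines an experiment with functions $(f/3,g/3)$ and observations $(\zeta_t,\zeta'_t)$. Denote its bias by $\tilde B$.

Put $\tilde f_t=\mathbb E_{\tilde Q}(f_t\mid\tilde{\mathcal K}_t)$, and define $\tilde g_t$ in the same way. Lemma F.1(1), applied to the signs, gives $\mathbb E_{\tilde Q}\sum_t(\tilde f_t-\bar f_t)^2\le27\ell$, and likewise for $g$. Hence

$$\Delta=\sum_t\big(|\tilde f_t-\bar f_t|+|\tilde g_t-\bar g_t|\big)$$

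has mean at most $2\sqrt{27n\ell}$ under $\tilde Q$. By Markov's inequality, $\Delta\le32\sqrt{n\ell}$ with probability at least $2/3$.

All forecast errors are bounded by $1$, so $9\tilde B\ge B-\Delta>x-\Delta$ almost surely under $\tilde Q$. It follows that $\tilde Q(\tilde B>V_n(1/2))\ge2/3$. This contradicts the definition of $V_n(1/2)$ and proves (5).

Markov's inequality gives $V_n(1/2)\le2\bar V_n$. Integrating (5) over $\beta$ gives $\bar V_n\le9V_n(1/2)+32\sqrt n$. Since $V_n(2\alpha)\ge V_n(1/2)$, these bounds, (5), and Theorem 2.1 yield $s_n(\alpha)\asymp\bar V_n+\sqrt{nL}$.

**Step 2 (Forecasting Risk):** In any experiment, the posterior mean has squared error no larger than that of a forecaster applied to the observations. Hence $\mathbb E\sum_t(f_t-\bar f_t)^2\le R_n(\mathcal F)$, and similarly for $g$. The Cauchy–Schwarz inequality gives $\bar V_n\le\sqrt{R_n(\mathcal F)R_n(\mathcal G)}$.

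Conversely, a forecaster may first replace each response by a sign with that mean. The rules mapping sign histories to $[-1/2,1/2]$ form a compact convex set, on which the risk is convex and continuous. By Lemma F.3, $R_n(\mathcal G)$ is at most the supremum of the Bayes risk over finite mixtures of sign processes. Each such mixture is an experiment with $f=g$ and $O_t=O_t'$, and its Bayes risk equals $\mathbb EB$. This proves part 1.

**Step 3 (Regret Bounds the Capacity):** Take an algorithm with regret at most $\kappa$ at time $n$. The same bound holds at every earlier time, because a sequence can be continued with outcomes equal to the values of the comparator. In a given experiment, run the algorithm on the outcomes

$$y_t=\bar g_t+\tfrac12(O_t'-\bar g_t)\pm\tfrac16(O_t-\bar f_t)\in[-1,1].$$

These satisfy $\mathbb E(y_t\mid\mathcal K_t)=\bar g_t$. Expanding both squares around $\bar g_t$ gives

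$$\begin{aligned}(y_t-\hat y_t)^2-(y_t-g_t)^2\ \ge\ &2(y_t-\bar g_t)(\bar g_t-\hat y_t)+\big[(O'_t-g_t)\pm\tfrac13(O_t-f_t)\big](g_t-\bar g_t)\\&\pm\tfrac13(f_t-\bar f_t)(g_t-\bar g_t).\end{aligned}$$

The first two terms on the right are bounded martingale differences, for $\mathcal K_t$ and $\mathcal K_t\vee\sigma(f,g)$ respectively. Sum over $t\le k$, use both signs, and apply Doob's inequality. This gives $\mathbb EB\le3\kappa+C\sqrt n$.

**Step 4 (The Capacity Bounds Regret):** We start from the dual form of regret [Abe+09; RS14]. Fix $\eta>0$. The algorithms form a compact convex set in the product topology. By Lemma F.3, there is a finitely supported law for $(Z_t,y_t)_{t\le n}$ under which every algorithm has expected regret greater than $\operatorname{Reg}_n(\mathcal G)-\eta$.

Apply this to the predictions $\mu_t=\mathbb E(y_t\mid Z_{\le t},y_{<t})$. Choose $g^*\in\mathcal G$, as a function of the whole sequence, sufficiently close to best in hindsight. With $h_t=g^*(t,Z_t)-\mu_t$, we obtain

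$$2A-D\ge\operatorname{Reg}_n(\mathcal G)-\eta,\qquad A=\mathbb E\sum_t(y_t-\mu_t)h_t,\qquad D=\mathbb E\sum_th_t^2 .$$

Define an experiment by $f(t,\cdot)=O_t=y_t/2$ and $g=g^*/3$. Given the sequence, let the $O_t'$ be independent signs with means $g_t$. Let $\mathcal K_t=\sigma(Z_{\le t},y_{<t},O'_{<t})$, and call the law $P$.

The signs carry information about future outcomes. To bound it, let $\tilde P$ be the law under which they instead have means $\mu_t/3$. Then $\mathbb E_{\tilde P}(y_t\mid\mathcal K_t)=\mu_t$, and (4) gives $\operatorname{KL}(P\|\tilde P)\le D/8$. With $\bar y_t=\mathbb E_P(y_t\mid\mathcal K_t)$, Lemma F.1(1) yields $\mathbb E_P\sum_t(\bar y_t-\mu_t)^2\le D/4$. Since $\mu_t$ and $\bar g_t$ are $\mathcal K_t$-measurable,

$$6\,\mathbb E_PB\ \ge\ \mathbb E_P\sum_t(y_t-\bar y_t)h_t\ \ge\ A-\sqrt{D/4}\,\sqrt D\ \ge\ \tfrac12\big(\operatorname{Reg}_n(\mathcal G)-\eta\big).$$

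Letting $\eta\to0$ proves part 2. $\square$

# C Proof of Theorem 2.4

For a bounded class whose $\gamma$-shattered trees have bounded depth for each $\gamma$, the minimax regret under a convex Lipschitz loss is $o(n)$ [RST15]. Part 1 therefore follows from Corollary 2.3.

For part 2, suppose that trees of every depth are $\gamma$-shattered. Fix $n$ and a small $\epsilon\le\gamma/2$, and put $N=2^n$.

**Step 1 (Extracting Thresholds):** We use the argument of Shelah and Hodges, as presented in [Alo+19]; see [JKT20] for a real-valued version. It rests on the following fact [Alo+19]. If the nodes of a sufficiently deep complete binary tree are colored with a fixed number of colors, then it contains a monochromatic embedded complete subtree of any prescribed depth.

Start with a very deep shattered tree. At stage $i$, choose any witness $h_i$ of the current tree. Color each node by the value of $h_i$, rounded to an $\epsilon$-net of $[-1/2,1/2]$. Pass to a monochromatic subtree, with color $u_i$ and root $(z_i,s_i)$. If $u_i\le s_i$, keep its right half and the witnesses for that half. Otherwise keep its left half and the corresponding witnesses. Repeating this gives an arbitrarily long sequence with

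$$|h_i(z_j)-u_i|\le\epsilon\quad(i\le j),\qquad|h_i(z_j)-u_j|\ge\gamma\quad(i>j).$$

By the pigeonhole principle and Ramsey's theorem, we can pass to a subsequence of length $N$ and find $u,v\in[-1/2,1/2]$ such that

$$|h_i(z_j)-u|\le\epsilon\quad(i\le j),\qquad|h_i(z_j)-v|\le\epsilon\quad(i>j),\qquad|u-v|\ge\gamma/2 .$$

On $z_1,\dots,z_{N-1}$, the functions $h_1$ and $h_N$ are within $\epsilon$ of $u$ and $v$ respectively. The number $(u+v)/2$ is a multiple, by a factor in $[0,1]$, of whichever of $u,v$ has the larger absolute value. Since $\mathcal G$ is star-shaped, some $h^*\in\mathcal G$ is within $\epsilon$ of $(u+v)/2$ on all these points.

**Step 2 (Two Close Laws):** For $i\in[N]$, define a null law $P_i$ as follows. Let $Z_t=z_j$ when the $t$-th question in the bisection search for $i$ is whether $i\le j$. Let all responses be independent signs, with $X_t$ and $Y_t$ both having mean $h_i(Z_t)$.

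Let $\bar P$ be the uniform mixture of the $P_i$. Let $P^\circ$ be the same mixture with the means replaced by $u$ or $v$ exactly. The answers in the search are independent fair bits. Hence, under $P^\circ$ and given $\mathcal H_t$, the responses have means $(u+v)/2$ and covariance $(u-v)^2/4$. Each of their four joint values has conditional probability at least $1/16$.

Define $Q$ by keeping the transition laws of the covariates under $P^\circ$, keeping this covariance, and changing both means to $h^*(Z_t)$. For small $\epsilon$, this is a law in $\mathcal P_n$ with $\rho_t\ge\gamma^2/16$. Coupling one step at a time shows that both $\bar P$ and $Q$ are within $Cn\epsilon$ of $P^\circ$ in total variation. Choosing $\epsilon$ small enough completes the proof. $\square$

# D Proof of Theorem 2.5

Write $\mu_t=\mathbb E(Y_t\mid\mathcal H_t)$, $\xi_t=Y_t-\mu_t$, $D_t=X_t-\hat X_t$, and $d_t^\pm=\mu_t-\hat y_t^\pm$. For every $k$, the regret bounds of the two copies read

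$$\sum_{t\le k}\big\{(d_t^\pm)^2+2\xi_td_t^\pm\pm D_td_t^\pm\big\}\le\kappa .$$

Given $\mathcal H_t$, the variable $\xi_t$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, $\exp\{-\sum_{t\le k}(\xi_td_t^\pm+(d_t^\pm)^2/2)\}$ is a supermartingale. By Ville's inequality, except with probability $2e^{-x}$, we have $\pm\sum_{t\le k}D_td_t^\pm\le\kappa+2x$ for both signs and all $k$.

The choice of $\hat X_t$ ensures that $D_t(\hat y_t^+-\hat y_t^-)\le0$. Therefore

$$\pm D_t(\mu_t-\hat Y_t)=\pm D_td_t^\pm+\tfrac12D_t(\hat y_t^+-\hat y_t^-)\le\pm D_td_t^\pm ,$$

and so $|\sum_{t\le k}D_t(\mu_t-\hat Y_t)|\le\kappa+2x$ for all $k$. Finally,

$$T_k-S_k=\sum_{t\le k}D_t(\mu_t-\hat Y_t)+\sum_{t\le k}(D_t\xi_t-\rho_t).$$

The last sum is a martingale, and $|D_t\xi_t|\le4$. By the Azuma–Hoeffding inequality, its maximal absolute value exceeds $\sqrt{32nx}$ with probability at most $2e^{-x}$. $\square$

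# E Proofs for Section 3

*Proof of Proposition 3.1*: Fix an experiment. Put $\gamma_l=2^{-l}\delta$, and let $m$ be the first index with $\gamma_m\le\gamma$. Let $g^{(l)}$ be a point nearest to $g$ in a minimal $\gamma_l$-cover.

As in [YB99], we first bound the risk by entropy. The Pythagorean identity and Lemma F.1(2), with $J=g^{(0)}$ and $\xi_t=O_t'$, give

$$\mathbb E\sum_t(g_t-\bar g_t)^2\le n\delta^2+2H(\delta). \tag{6}$$

By Step 2 of Section B, this also bounds $R_n(\mathcal G)$.

Next, write $B=\sum_t\sigma_t(f_t-\bar f_t)(g_t-\bar g_t)$. Here $\sigma_t$ equals the sign of the maximal partial sum up to the maximizing time, and is zero afterwards. The vector $\sigma$ takes at most $2n$ values. We have

$$B=\sum_t\sigma_t(f_t-\bar f_t)(g_t-g_t^{(m)})-\sum_t\sigma_t(O_t-f_t)(g_t^{(m)}-\bar g_t)+\sum_t\sigma_t(O_t-\bar f_t)(g^{(m)}_t-\bar g_t).$$

The first sum has mean at most $\gamma\sqrt{nR_n(\mathcal F)}$. The second is bounded by the maximal absolute value of a martingale with bounded increments, so it contributes at most $C\sqrt n$.

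In the third sum, split $g^{(m)}_t-\bar g_t$ into $g^{(0)}_t-\bar g_t$ and the links $g_t^{(l)}-g_t^{(l-1)}$. For one such piece $h_t$, let $J$ consist of $\sigma$ and the cover points involved, and let $N$ be the number of values of $J$. Conditioning on $(\mathcal K_t,J)$ and using Lemma F.1(2) gives

$$\mathbb E\sum_t\sigma_t(O_t-\bar f_t)h_t\le\Big(2\log N\cdot\mathbb E\sum_th_t^2\Big)^{1/2}.$$

For the first piece, $\log N\le H(\delta)+\log2n$, and (6) gives $\mathbb E\sum_th_t^2\le4n\delta^2+4H(\delta)$. For link $l$, we have $\log N\le2H(\gamma_l)+\log2n$ and $\sum_th_t^2\le9n\gamma_l^2$. Summing these bounds and comparing the sum with the integral proves the claim. $\square$

*Proof of Proposition 3.2*: By Theorem 2.2, it suffices to determine $\bar V_n+\sqrt n$.

**Step 1 (Upper Bounds):** In part 1, each function is a difference of two monotone functions, so $H(u)\le C\Gamma/u$ [VW96, Theorem 2.7.5]. Apply Proposition 3.1 with $\delta=(\Gamma/n)^{1/3}$ and $\gamma\to0$.

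In part 2, the sup-norm entropies of $\mathcal F$ and $\mathcal G$ are $O(u^{-1/a})$ and $O(u^{-1/b})$ [Bir86]. Hence $R_n(\mathcal F)=O(n^{1/(1+2a)})$. Apply Proposition 3.1 with $\delta=n^{-b/(1+2b)}$ and $\gamma=n^{-b/(1+2a)}$. This gives $O(n^{1-(a+b)/(1+2a)})$ if $b<1/2$, and $O(\sqrt n)$ if $b>1/2$.

**Step 2 (A Block Experiment):** Take $K\le n$ consecutive blocks of length $N=\lfloor n/K\rfloor$, points $z_1,\dots,z_K$, and amplitudes $0<A'\le A$ with $NA^2\le1/4$. Suppose that every $\sigma\in\{-1,1\}^K$ is realized by some $(f,g)\in\mathcal F\times\mathcal G$, in the sense that

$$f(t,z_k)=A\sigma_k,\qquad g(t,z_k)=A'\sigma_k\qquad\text{for }t\text{ in block }k .$$

We claim that $\bar V_n\ge nAA'/4$. Draw $\sigma$ uniformly and set $Z_t=z_k$ in block $k$. Given $\sigma$, let the $O_t$ be independent signs with means $f_t$. Within the blocks set $O_t'=(A'/A)O_t$, and at any remaining times set $O'_t=g_t$. Use the natural filtration.

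By (4), the mutual information between $\sigma_k$ and its block is at most $NA^2$. By Pinsker's inequality, the posterior mean of $\sigma_k$ has second moment at most $2NA^2\le1/2$ at every time in that block. Hence $\mathbb EB\ge KNAA'/2\ge nAA'/4$.

**Step 3 (Lower Bounds):** For part 1, take $K=\lceil n^{1/3}\Gamma^{2/3}\rceil$ and $A=A'=\frac14(\Gamma/n)^{1/3}$. The piecewise constant functions have total variation at most $2A(K-1)\le\Gamma$, so Step 2 applies.

For part 2, take $K=\lceil n^{1/(1+2a)}\rceil$, $A=cK^{-a}$, and $A'=cK^{-b}$. Define the widths $h_0=K^{-a/s_0}\ge1/K$ and $h_j=K^{-a/s_j}/100$ for $j\ge1$. Define $h'_j$ in the same way from $b$ and $s'_j$.

Choose the points $z_k$ one at a time. Require $z_k$ to avoid the closed boxes with half-widths $2h_j$ around the previous $\lfloor8Kh_0\rfloor$ points. Require it also to avoid those with half-widths $2h_j'$ around the previous $\lfloor8Kh'_0\rfloor$ points. The excluded volume is at most $16\cdot25^{-d}<1$, so a rational choice exists.

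For block $k$, take a rescaled copy of a fixed smooth bump function that equals $1$ at $z_k$ throughout the block. Let it be supported within $2h_0$ of the start of the block in rescaled time, and within $h_j$ of $z_k$ in coordinate $j$. Each block has rescaled length at least $1/(2K)$, so these bumps have disjoint supports. Their sum with coefficients $A\sigma_k$ has Hölder norm $O(Ah_j^{-s_j})=O(c)$ in coordinate $j$. It therefore belongs to $\mathcal F$ when $c$ is small. The same construction with the widths $h'_j$ gives $g\in\mathcal G$. Finally $NA^2\le c^2$, and Step 2 gives the lower bound. $\square$

# F Auxiliary Lemmas

**Lemma F.1.** *Let $(\mathcal K_t)$ be a filtration on a countable space, and let $\xi_t$ be $\mathcal K_{t+1}$-measurable with $\|\xi_t\|\le1$.*

1. *For probability measures $Q\ll P$,*
$$\mathbb E_Q\sum_t\|\mathbb E_Q(\xi_t\mid\mathcal K_t)-\mathbb E_P(\xi_t\mid\mathcal K_t)\|^2\le2\operatorname{KL}(Q\|P).$$
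2. *Let $J$ take at most $N$ values, and put $d_t=\mathbb E(\xi_t\mid\mathcal K_t,J)-\mathbb E(\xi_t\mid\mathcal K_t)$. Then, for $\beta\in(0,1)$,*
$$\mathbb E\sum_t\|d_t\|^2\le2\log N,\qquad\mathbb P\Big(\sum_t\|d_t\|^2>8\log(N/\beta)\Big)\le\beta .$$

*Proof of Lemma F.1*: Consider the restrictions of $Q(\cdot\mid\mathcal K_t)$ and $P(\cdot\mid\mathcal K_t)$ to $\mathcal K_{t+1}$. The $t$-th norm in part 1 is at most twice their total variation distance. By Pinsker's inequality, its square is at most twice their divergence. The chain rule for divergences gives part 1.

For the expectation in part 2, apply part 1 with $Q=P(\cdot\mid J=j)$ and average over $j$. For the tail bound, suppose the event has probability greater than $\beta$. Its intersection with some $\{J=j\}$ then has probability greater than $\beta/N$. Let $Q$ be $P$ conditioned on this intersection. Apply part 1 to both $\mathcal K_t$ and $\mathcal K_t\vee\sigma(J)$. The two conditional expectations under $Q$ coincide, because $J$ is constant under $Q$. Hence

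$$\mathbb E_Q\sum_t\|d_t\|^2\le8\operatorname{KL}(Q\|P)<8\log(N/\beta),$$

which contradicts the definition of the event. $\square$

The last two lemmas are known results. The first is from Pinelis [Pin94] for $p=2$, and follows from the scalar case by a union bound for $p=\infty$.

**Lemma F.2.** *Let $(M_k)_{k\le n}$ be a martingale of $d_X\times d_Y$ matrices, starting at zero, whose increments have norm at most $b$. Then $\mathbb P(\max_k\|M_k\|\ge x)\le2\exp(-x^2/(2nb^2))$ for $p=2$. For $p=\infty$, the same bound holds with an extra factor $d_Xd_Y$.*

**Lemma F.3** (Fan [Fan53])**.** *Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a convex set. Let $\phi:\mathcal A\times\mathcal B\to\mathbb R$ be convex and lower semicontinuous in its first argument, and concave in its second. Then $\min_{\mathcal A}\sup_{\mathcal B}\phi=\sup_{\mathcal B}\min_{\mathcal A}\phi$.*
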